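# Lazy Dueling Bandits: Best-of-Both-Worlds Learning from Preferences with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed dueling bandits in which every change of the displayed pair has a cost. Without this cost, Saha and Gaillard (2022) obtain optimal regret by a reduction to multi-armed bandits, and they ask where such reductions must fail. We show that switching costs are such a setting.

For unit cost, we give one algorithm with three guarantees against an oblivious adversary. Its regret is $\widetilde O(K^{1/3}T^{2/3})$ on every preference sequence. It is $O(\sqrt{KT})$ against a fixed Condorcet winner, however the other preferences vary. It is $O(\sum_j \log T/\Delta_j+K/\Delta_{\min})$ when that winner has gaps $\Delta_j$. The corresponding statement for multi-armed bandits is known to be false.

We then determine, for $K\ge4$, the minimax rate of every class of preference matrices that is closed under relabeling: it is $0$, $\Theta(\sqrt T)$ or $\widetilde\Theta(T^{2/3})$. For utility-based preferences, the rate is $\Theta(\sqrt{KT})$ under the linear link and $\widetilde\Theta(K^{1/3}T^{2/3})$ under every other link, including Bradley–Terry.

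## 1 Introduction

Rankers, recommenders and language models are often evaluated by deploying two candidates side by side and recording which one users prefer. Once a pair is deployed, another comparison is cheap. Replacing a candidate may require rebuilding an index or loading a model. A learner should therefore keep its regret small while rarely changing the pair.

**Dueling Bandits with Switching Costs.** In the dueling bandit (DB) problem (Yue et al., 2012), the learner picks two of $K$ arms in each of $T$ rounds and observes a noisy winner. We add a cost $\lambda\ge1$ for each round in which the pair changes. In this introduction, $\lambda=1$.

**Related Works.** Ailon et al. (2014) proposed letting two multi-armed bandit (MAB) algorithms choose the two arms. Saha and Gaillard (2022) analyzed this reduction with Tsallis-INF (Zimmert and Seldin, 2021). They obtained regret $O(\sqrt{KT})$ for arbitrary preferences, together with $O(\sum_j\log T/\Delta_j)$ against a Condorcet winner. Batched dueling bandits (Agarwal et al., 2022) limit adaptivity, but assume a fixed preference matrix.

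Switching costs make MAB polynomially harder. The minimax regret becomes $\widetilde\Theta(K^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014), and Gan (2026) determined the logarithmic factor. Rouyer et al. (2021) and Amir et al. (2022) gave best-of-both-worlds algorithms. The latter also proved that any algorithm with $O(K^{1/3}T^{2/3})$ adversarial regret pays $\widetilde\Omega(\min\{\Delta^{-2},K^{1/3}T^{2/3}\})$ on some sequence in which one arm is always best by $\Delta$.

Richer feedback can help. Shi et al. (2022) obtain $O(\sqrt T)$ regret for a learner that holds two arms, sees both losses, and chooses which arm it is charged for. Cesa-Bianchi et al. (2026) treat feedback graphs. A dueling learner sees one bit and is charged for both arms. Its preferences also need not come from any losses.

**Unresolved Question #1.** The reduction passes MAB guarantees on to DB, so it also passes on their limitations.

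> *Can a robust dueling algorithm keep the $\sqrt{KT}$ and $\sum_j\log T/\Delta_j$ Condorcet rates when it pays for switches?*

**Unresolved Question #2.** Without switching costs, linear, Bradley–Terry and arbitrary preferences all have minimax regret of order $\sqrt T$.

> *Which preference models make switching expensive?*

**Our Contributions.**

1. **Best-of-both-worlds regret with switching costs.** A single algorithm attains both Condorcet rates and a near-optimal adversarial rate (Theorem 1).
2. **Optimal regret for linear utilities.** A variant attains $O(\sqrt{KT})$ with no fixed winner and no logarithmic factor (Theorem 2).
3. **Lower bounds and a classification.** We prove lower bounds that match the worst-case rates, up to a logarithm in the $T^{2/3}$ case (Theorem 3). They settle Question #2 for $K\ge4$ (Corollaries 1 and 2).

## 2 Problem Formulation

**Notations.** Let $[K]=\{1,\dots,K\}$. We write $e_k$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\mathbb 1\{\cdot\}$ for an indicator. The symbol $\lesssim$ hides a universal constant. We represent a preference matrix $P$ by the skew-symmetric matrix $A$ with entries $a(i,j)=2P(i,j)-1$.

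**Setup.** An oblivious adversary fixes $A_1,\dots,A_T$. In round $t$ the learner plays $(k_{+1,t},k_{-1,t})\in[K]^2$. It observes a fresh outcome $y_t\in\{-1,1\}$ with mean $a_t(k_{+1,t},k_{-1,t})$. When the two arms coincide, we set $y_t=0$. The learner knows $T$ and $\lambda$. Throughout, $K\ge2$, $\lambda\ge1$ and $\lambda K\le T$.

**Objective.** Let $S_T$ count the rounds $t\ge2$ whose pair differs from that of round $t-1$. Define
$$
R_T(k)=\frac14\sum_{t=1}^T\big(a_t(k,k_{+1,t})+a_t(k,k_{-1,t})\big),\qquad 
\mathcal R_T(k)=\mathbf E\big[R_T(k)+\lambda S_T\big].
$$
Here $R_T(k)$ is the regret used by Saha and Gaillard. The pseudo-regret with switching costs is $\max_k\mathcal R_T(k)$.

Arm $k$ is a *Condorcet winner* of the sequence if $a_t(k,j)\ge0$ for all $t$ and $j$. It has *gaps* $\Delta_j>0$ if $a_t(k,j)\ge2\Delta_j$ for all $t$ and $j\ne k$. We then set $\Delta_k=0$ and $\Delta_{\min}=\min_{j\neq k}\Delta_j$. The winner's margins may vary over time, and the other entries are unrestricted.

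A matrix is *linear* if $a(i,j)=u_i-u_j$ for some vector $u$. It is *balanced* if $A\mathbf 1=0$.

## 3 Warm-Up: Batching the Reduction

Theorem 3 of Saha and Gaillard (2022) states that their algorithm Versatile-DB satisfies $\max_k\mathbf E R_N(k)\le4\sqrt{KN}+1$ on every sequence of $N$ preference matrices. We apply the mini-batching of Arora et al. (2012) to it.

**Proposition 1.** *There is an algorithm with $\max_k\mathcal R_T(k)\lesssim(\lambda K)^{1/3}T^{2/3}$ on every sequence of length at most $T$.*

*Proof.* Hold each pair chosen by Versatile-DB for $B=\lceil(\lambda^2T/K)^{1/3}\rceil$ rounds, and report the outcome of a uniformly chosen round. This simulates one duel under the average matrix of the batch. Allowing for an incomplete last batch, the total cost is at most $B(4\sqrt{KT/B}+2)+\lambda T/B$. ∎

**Remark 1.** By Dekel et al. (2014), no worst-case MAB guarantee inserted into the reduction can improve the exponent $2/3$.

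## 4 Paying for Long Duels

A learner with about $\sqrt T$ switches holds a typical pair for about $\sqrt T$ rounds. The second moment of the resulting score can be quadratic in the holding time, and this is what makes batching expensive. We give two ways to pay for it.

Suppose that $(i,j)$ is held on an interval $W$ with $|W|\le h$. Put $\iota=\mathbb 1\{i\ne j\}$ and
$$
Z=\sum_{t\in W}y_t,\qquad 
Q=Z^2-\iota|W|=2\sum_{s<t\text{ in }W}y_sy_t,\qquad 
Y=Z+\frac{Q}{16h}. \tag{1}
$$
To *keep the winner* on $W$ means to draw $s$ uniformly from $W$, play $(i,j)$ through round $s$, and then play the winner of round $s$ against itself for the rest of $W$.

**Lemma 1.**

*(a) $Y=\sum_{t\in W}c_ty_t$, where $c_t\in[7/8,9/8]$ is determined before round $t$.*

*(b) $\dfrac{Z^2+Y^2}{6h}\le8(Y-Z)+\iota$.*

*(c) Suppose every $A_t$ is linear. Against any arm, the expected regret of keeping the winner equals that of holding $(i,j)$, minus $\frac18\big(\mathbf E Z^2/|W|-\iota\big)$.*

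*Proof.* For (a), take $c_t=1+\frac1{8h}\sum_{s\in W,\,s<t}y_s$.

For (b), note that $-\iota\le Q/h\le|Z|$. Hence $|Y|\le\frac{17}{16}\max\{|Z|,\iota\}$, and
$$
\frac{Z^2+Y^2}{6h}\le\frac{Z^2+\iota}{2h}\le\frac Q{2h}+\iota=8(Y-Z)+\iota .
$$

For (c), fix $s<t$. Keeping the winner changes the expected regret against $k$ in round $t$ by
$$
\tfrac14a_s(i,j)\big(a_t(k,i)-a_t(k,j)\big)=-\tfrac14a_s(i,j)a_t(i,j).
$$
Summing over $t$ and averaging over $s$ gives $-\mathbf E Q/(8|W|)$. ∎

Part (b) says that crediting $Z$ to arm $i$ and debiting $Y$ from arm $j$ covers the second moments of both updates. By (a), this only rescales a Condorcet winner's margins by a factor close to one. Part (c) says that, under linear preferences, the learner can instead earn the second moment back in play.

The correction in $Y$ is in the spirit of second-order updates (Cesa-Bianchi et al., 2007). Winner-stays rules appear in Chen and Frazier (2017). The closest precedent for (c) is Gan (2026), who uses observation-dependent detours to cancel the temporal correlations caused by blocking. In MAB this saves a logarithmic factor.

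## 5 Best-of-Both-Worlds Dueling with Switching Costs

**Main Ideas.** We use follow-the-regularized-leader with the Tsallis regularizer and a log-barrier (Zimmert and Seldin, 2021; Wei and Luo, 2018). Arms with small weight are held for short intervals. The switching rate then obeys the same self-bounding inequality as the regret.

The debit $Y$ protects only a Condorcet winner. To control the regret against other arms, we give each arm two *copies*, a *player* and an *auditor*. Playing a copy means playing its arm. The players have weights $p$ of total mass $1$, and the auditors have weights $q$ of total mass $\mu$. Auditors challenge players and never pay the correction.

If the regret against some arm grows, the auditors must be winning their duels. Their wins show that some player is not a Condorcet winner, and that player is eliminated. If all players are eliminated, we fall back on Proposition 1. Testing and then falling back goes back to Bubeck and Slivkins (2012).

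Write $w=(p,q)$, and let $m_x\in\{1,\mu\}$ be the mass of the group containing copy $x$. Set
$$
\gamma=768,\qquad L=2\log T,\qquad \mu=\min\{1,(\lambda KL/T)^{1/3}\},\qquad \beta_b=1+\lambda b/K .
$$
Split the horizon into blocks $b=1,\dots,n$ of length $B_b=\lfloor\beta_b\rfloor$, shortening the last block if needed.

---

**Algorithm 1: Lazy-DB**

**Init:** $\widehat G=0\in\mathbb R^{2K}$, active set $\mathcal A=[K]$, and $H_j=0$ for $j\in[K]$.

**For** $b=1,\dots,n$:

1. If $\mathcal A=\emptyset$, run Proposition 1 on the remaining rounds and stop.
2. Choose $w=(p,q)$ to maximize
$$\langle w,\widehat G\rangle+\gamma\sum_x\big(4\beta_b\sqrt{Kw_x}+\log w_x\big)$$
subject to $\sum_jp_j=1$, $\sum_jq_j=\mu$, and $p_j\le1/T$ for $j\notin\mathcal A$.
3. Set $r_x=\max\{\sqrt{w_x/K},\,w_x/\sqrt{m_x}\}$ and $h_x=\lceil\beta_bw_x/r_x\rceil$. For each copy $x$ and player $j$, let $h=\min\{h_x,h_j\}$ and partition the block into $\lceil B_b/h\rceil$ intervals $W$ of length at most $h$.
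4. Draw at most one *probe* $(x,j,W)$, giving each probability $w_xp_j/8$. Independently draw $J\sim p$.
5. Play $(x,j)$ on $W$, and $(J,J)$ in all other rounds of the block.
6. Compute $Z$ and $Y$ by (1), using the probe's $h$. Add
$$\widehat g_b=\frac{8Z}{w_x}e_x-\frac{8Y}{p_j}e_j$$
to $\widehat G$. If there was no probe, set $\widehat g_b=0$.
7. If $x$ is an auditor, call the probe an *audit of $j$*. In that case, if $j\in\mathcal A$, add $Y-\mu|W|$ to $H_j$, and remove $j$ from $\mathcal A$ if $H_j\ge L/\mu$.

---

Lemma 2 in Appendix A shows that the probabilities in step 4 sum to at most one.

**Theorem 1.** *On every sequence of preference matrices, Algorithm 1 satisfies*
$$
\max_k\mathcal R_T(k)\lesssim(\lambda K\log T)^{1/3}\,T^{2/3}. \tag{2}
$$
*If $k$ is a Condorcet winner of the sequence, it also satisfies*
$$
\mathcal R_T(k)\lesssim\sqrt{\lambda KT}. \tag{3}
$$
*If moreover $k$ has gaps $\Delta_j$, then*
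$$
\mathcal R_T(k)\lesssim\lambda\Big(\sum_{j\ne k}\frac{\log T}{\Delta_j}+\frac K{\Delta_{\min}}\Big). \tag{4}
$$

The proof is in Appendix B.

For $\lambda=1$, bound (3) and the leading term of (4) have the orders that Saha and Gaillard obtain when switches are free. That leading term is unavoidable already for a fixed linear matrix (Komiyama et al., 2015). By the lower bound of Amir et al. (2022), a robust MAB algorithm can attain neither rate when one arm is always best.

**Remark 2 (corruptions).** Suppose only that $a_t(k,j)\ge2\Delta_j-2\delta_t$, where $\delta_t\ge0$ and $\sum_t\delta_t=C$. Then Algorithm 1 without its auditors satisfies (3) and (4) with an additive $O(C)$. For (3), zero gaps are allowed. This is also proved in Appendix B. We do not claim (2) for that version.

## 6 Beyond a Fixed Condorcet Winner

### 6.1 Linear Utilities

**Algorithm 2 (Keep-DB)** is Algorithm 1 with three changes.

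- There are no auditors, and hence no eliminations.
- Step 6 uses $Z$ in place of $Y$.
- Step 4 may instead draw a *keep-probe* $(i,j,W)$, each with probability $p_ip_j/8$. The learner then keeps the winner on $W$ and sets $\widehat g_b=0$.

**Theorem 2.** *If every $A_t$ is linear, Algorithm 2 satisfies $\max_k\mathcal R_T(k)\lesssim\sqrt{\lambda KT}$. If the sequence also has a Condorcet winner with gaps, it satisfies (4).*

The proof is in Appendix C.

### 6.2 Lower Bounds and Classification

Let $\Gamma_k=e_k\mathbf 1^\top-\mathbf 1e_k^\top$. This is the linear matrix in which $k$ beats every other arm and all other pairs tie. To *clone* an arm is to add arms that tie with it and have the same margins against the rest.

**Theorem 3.** *Fix $\rho\in(0,1]$ and any algorithm.*

*(a) If $K\ge3$, there are an arm $k$ and a sequence with values in $\{0,\rho\Gamma_k\}$ on which $\mathcal R_T(k)\gtrsim\rho\sqrt{\lambda KT}$.*

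*(b) If $K\ge4$ and $T\ge\lambda K\log_2(2T)$, there is a sequence on which*
$$\max_k\mathcal R_T(k)\gtrsim\rho\,(\lambda K)^{1/3}(T/\log T)^{2/3}.$$
*Each of its matrices is obtained by cloning one arm of a $4\times4$ matrix with entries in $[-\rho,\rho]$.*

Part (a) shows that (3) and the first bound of Theorem 2 are optimal in $\lambda$, $K$ and $T$. Part (b) hides the multi-scale random walk of Dekel et al. (2014) in the strength of a rock–paper–scissors cycle. A duel cancels a common shift of utilities, but it does not cancel this quantity.

For a nonempty class $\mathcal P$ of matrices, let $\mathcal V_T(\mathcal P)$ be the minimax value of $\max_k\mathcal R_T(k)$ over sequences in $\mathcal P$.

**Corollary 1.** *Fix $K\ge4$, $\lambda$, and a class $\mathcal P$ that is closed under relabeling the arms. As $T\to\infty$,*
$$
\mathcal V_T(\mathcal P)=
\begin{cases}
0&\text{if all members are balanced},\\
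\Theta(\sqrt T)&\text{if all members are linear and one is nonzero},\\
\widetilde\Theta(T^{2/3})&\text{otherwise}.
\end{cases}
$$

**Corollary 2.** *Let $\phi:[-1,1]\to[-1,1]$ be odd, continuous and strictly increasing. Let $\mathcal P_\phi$ consist of the matrices $a(i,j)=\phi(u_i-u_j)$ with $u\in[0,1]^K$. Suppose $K\ge4$ and $T\ge\lambda K\log_2(2T)$. Then, with constants depending only on $\phi$,*
$$
\mathcal V_T(\mathcal P_\phi)=
\begin{cases}
\Theta(\sqrt{\lambda KT})&\text{if }\phi\text{ is linear},\\
\widetilde\Theta\big((\lambda K)^{1/3}T^{2/3}\big)&\text{otherwise}.
\end{cases}
$$

The proofs are in Appendix D. The Bradley–Terry link $\phi(z)=\tanh(z/2)$ falls in the second case, although each of its matrices is transitive. The adversary creates cycles by mixing such matrices over time.

## 7 Discussions

Switching costs separate dueling bandits from multi-armed bandits. Under a fixed Condorcet winner or linear utilities, unit costs leave the $\sqrt{KT}$ rate unchanged. The Condorcet guarantees are also compatible with near-optimal regret on every sequence. For nonlinear links without a fixed winner, the batched reduction is optimal up to logarithms.

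**Future Works.** Our classification does not cover $K=3$. For $K=2$ every matrix is linear, so Theorem 2 applies. Theorems 1 and 2 use different algorithms, and we do not know whether one algorithm attains both. We also leave open the exact logarithm in (2), the need for the term $K/\Delta_{\min}$ in (4), and high-probability bounds.

# Supplementary Material

## A Common Analysis of Algorithms 1 and 2

Write $\mathbf E_b$ for expectation given the history before block $b$. We omit the block index on $w,p,q,r,h$ when it is clear. Since $B_b\ge\lambda b/K$ for $b<n$, we have $\lambda n(n-1)/(2K)\le T$. Hence
$$
n\le3\sqrt{KT/\lambda},\qquad K\beta_n\le4\sqrt{\lambda KT}. \tag{5}
$$
For a group of mass $m$, the definition of $r_x$ and Cauchy–Schwarz give
$$
w_x\le r_x,\qquad \sum_{x\text{ in the group}}r_x\le2\sqrt m . \tag{6}
$$

Fix an arm $k$. Let $\sigma_b$ be the sum of $r_x$ over all copies of arms other than $k$. Let $\nu\le n$ be a random number of blocks played before any fallback, such that $\{b\le\nu\}$ is determined before block $b$. Put
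$$
\Lambda=\lambda\,\mathbf E\sum_{b\le\nu}\sigma_b,\qquad M=K\log(eT/K)+\Lambda .
$$

**Lemma 2 (sampling).** *In each block, the probes whose first copy lies in a given group of mass $m$ have total probability at most $\sqrt m/2$. Each round lies in a probe on $(x,j)$ with probability exactly $w_xp_j/8$. Both statements also hold for keep-probes.*

*Among the first $\nu$ blocks, the expected numbers of switches and of probes with $\iota=1$ are $O(\Lambda/\lambda)$.*

*Proof.* The number $n_{xj}$ of intervals for $(x,j)$ satisfies
$$
n_{xj}\le1+\max\{r_x/w_x,\,r_j/p_j\}\le r_x/w_x+r_j/p_j .
$$
Thus $w_xp_jn_{xj}\le r_xp_j+w_xr_j$. By (6), summing over a group and over $j$ gives at most $2\sqrt m+2m\le4\sqrt m$. This proves the first claim. The second holds because the intervals partition the block.

Call a block *busy* if $J\neq k$ or its probe involves an arm other than $k$. We have $\Pr(J\ne k)\le\sigma_b$. Summing $r_xp_j+w_xr_j$ over the pairs that involve another arm gives at most $9\sigma_b$ in Algorithm 1. It gives at most $6\sigma_b$ for each kind of probe in Algorithm 2. So block $b$ is busy with conditional probability at most $3\sigma_b$.

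Every switch lies inside a busy block or at its boundary, and each busy block accounts for at most five switches. A probe with $\iota=1$ makes its block busy. ∎

**Lemma 3 (regularized leader).** *Fix a group of mass $m$, and let $x^*$ be its copy of $k$. If it is the player group, assume that $k\in\mathcal A$ at the start of every block $b\le\nu$. With $x$ ranging over the group,*
$$
m\,\mathbf E\sum_{b\le\nu}\widehat g_b(x^*)\le 
O\Big(K\log\frac{eT}K+\lambda\mathbf E\sum_{b\le\nu}\sum_{x\ne x^*}r_x\Big)
+\mathbf E\sum_{b\le\nu}\sum_x\Big(w_x\widehat g_b(x)+\frac{(w_x\widehat g_b(x))^2}{384\,h_x}\Big).
$$

*Proof.* Step 2 separates over the groups, so we restrict all vectors to the given group. Its feasible sets $\mathcal D_b$ are convex and decreasing. Put $\mathcal D_0=\mathcal D_1$ and $\widehat G_b=\sum_{b'\le b}\widehat g_{b'}$. Define
$$
\Phi_b(w)=4\gamma\beta_b\sqrt K\Big(\sum_x\sqrt{w_x}-\sqrt m\Big)+\gamma\sum_x\log\frac{Kw_x}m,
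$$
$$
F_b(G)=\max_{w\in\mathcal D_b}\big\{\langle w,G\rangle+\Phi_b(w)\big\}.
$$
The weight vector $w$ of block $b$ attains $F_b(\widehat G_{b-1})$ and lies in $\mathcal D_{b-1}$. Therefore
$$
F_b(\widehat G_{b-1})-F_{b-1}(\widehat G_{b-1})\le\Phi_b(w)-\Phi_{b-1}(w)\le4\gamma\lambda\sum_{x\ne x^*}r_x . \tag{7}
$$

Let $\psi(z)=-4\gamma\beta_b\sqrt{Kz}-\gamma\log z$, and let $d_\psi$ be its Bregman divergence. First-order optimality of $w$ gives
$$
F_b(\widehat G_b)-F_b(\widehat G_{b-1})\le\langle w,\widehat g_b\rangle+\sum_x\sup_{z>0}\big\{(z-w_x)\widehat g_b(x)-d_\psi(z,w_x)\big\}. \tag{8}
$$
We have $\psi''(z)=\gamma(1+\beta_b\sqrt{Kz})/z^2$ and $h_x\le1+\beta_b\sqrt{Kw_x}$. Since $\psi''$ is decreasing, $\psi''\ge\gamma h_x/(4w_x^2)$ on $(0,2w_x]$. Also $|w_x\widehat g_b(x)|\le9h_x\le\gamma h_x/4$. So the concave function in braces has nonpositive derivative at $2w_x$, and its supremum is attained in $(0,2w_x]$. By strong convexity there, the supremum is at most $2(w_x\widehat g_b(x))^2/(\gamma h_x)$.

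Take $u=m\big((1-K/T)e_{x^*}+\mathbf 1/T\big)$, which lies in $\mathcal D_\nu$. Then
$$
F_\nu(\widehat G_\nu)\ge\langle u,\widehat G_\nu\rangle-\gamma K\log(T/K),\qquad F_0(0)\le4\gamma K .
$$
Sum (7) and (8) over $b\le\nu$ and take expectations. By Lemma 2, $|\mathbf E_b\widehat g_b(x)|\le4B_b$. Replacing $u$ by $me_{x^*}$ therefore costs $O(K)$. ∎

The next lemma is the self-bounding step of Wei and Luo (2018) and Zimmert and Seldin (2021), adapted to our blocks.

**Lemma 4.** *We always have $M\lesssim\sqrt{\lambda KT}$. Given gaps $\Delta_j$, let $D=\mathbf E\sum_{b\le\nu}B_b\sum_xw_x\Delta_x$, where a copy has the gap of its arm. If $D\lesssim M$, then $M$ is at most a constant times the right side of (4).*

*Proof.* The first claim follows from $\sigma_b\le4$, from (5), and from $K\log(eT/K)\le2\sqrt{KT}$.

For the second, fix $\epsilon>0$. Let $x$ range over the copies of arms other than $k$ in a group of mass $m$. Then
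$$
\sqrt{\frac{w_x}K}\le\frac{\epsilon b}Kw_x\Delta_x+\frac1{4\epsilon b\Delta_x},
$$
$$
\sum_x\frac{w_x}{\sqrt m}\le\frac{\epsilon b}K\sum_xw_x\Delta_x+\sqrt m\;\mathbb 1\Big\{b<\frac K{\epsilon\sqrt m\,\Delta_{\min}}\Big\}.
$$
Sum over the groups and blocks. Use $\lambda b/K\le B_b$ for $b<n$, and $\sigma_n\le4$ for the last block. This gives
$$
\Lambda\le2\epsilon D+\frac\lambda\epsilon\Big(\sum_{j\ne k}\frac{\log(eT)}{2\Delta_j}+\frac{2K}{\Delta_{\min}}\Big)+4\lambda .
$$
Choose a universal $\epsilon$ with $2\epsilon D\le M/2$ and rearrange. The terms $K\log(eT/K)$ and $4\lambda$ are absorbed because $\Delta_j\le1/2$. ∎

## B Regret Analysis of Algorithm 1

By Lemma 2, in every round of block $b$ the average of the conditional laws of the two played arms is $(1-\mu/16)p+q/16$. So the conditional expected regret in that round is
$$
\tfrac12\Big(A_t\big((1-\tfrac\mu{16})p+\tfrac1{16}q\big)\Big)_k . \tag{9}
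$$

**Condorcet regime.** Let $k$ be a Condorcet winner.

*The winner survives.* During an audit of $k$, each $y_t$ has nonpositive conditional mean. By Lemma 1(a) and Hoeffding's lemma, $\exp(\mu c_ty_t-\mu^2)$ has conditional mean at most one. The product of these factors is a nonnegative supermartingale. Until $k$ is removed, it equals $e^{\mu H_k}$ at the end of each audit. By Ville's inequality, $k$ is ever removed with probability at most $e^{-L}=T^{-2}$.

Let $\nu$ be the last block that starts with $k\in\mathcal A$. The rounds after block $\nu$ contribute at most $(1+\lambda)T\cdot T^{-2}\le2$ to $\mathcal R_T(k)$.

*The correction pays for the second moments.* Add the bounds of Lemma 3 for the two groups. By Lemma 1(b), a probe contributes at most
$$
8(Z-Y)+\frac{Z^2+Y^2}{6h}\le\iota
$$
to the final sums. By Lemma 2, the combined right side is $O(M)$.

*The winner keeps its advantage.* As the first copy of a probe, either copy of $k$ has expected gain $\sum_t(A_tp)_k\ge0$, where $t$ ranges over the block. As the second copy, player $k$ has expected gain at least $\frac78\sum_t(A_t(p+q))_k$. This follows from Lemma 1(a) and $a_t(k,\cdot)\ge0$. Therefore
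$$
U:=\mathbf E\sum_{b\le\nu}\ \sum_{t\text{ in block }b}\big(A_t(p+q)\big)_k\lesssim M .
$$
By (9), the expected regret in these blocks is at most $U/2$. By Lemma 2, their expected switching cost is $O(\Lambda)$. Hence $\mathcal R_T(k)\lesssim M$. If $k$ has gaps, then also $2D\le U\lesssim M$. Lemma 4 gives (3) and (4).

**Adversarial regime.** Fix any arm $k$, and let $\nu$ be the last block that starts with $\mathcal A\ne\emptyset$. Given the history through block $\nu$, the remaining matrices are fixed, so Proposition 1 bounds the cost of the fallback. The switches up to the start of the fallback cost $O(\lambda n)=O(\sqrt{\lambda KT})$. It remains to show that the expected regret in the first $\nu$ blocks is $O(\mu T)$.

This is trivial if $\mu=1$, so assume $\lambda KL=\mu^3T$. By (9), it suffices to prove that
$$
X:=\mathbf E\sum_{b\le\nu}\ \sum_{t\text{ in block }b}(A_tp)_k\lesssim\mu T .
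$$

Apply Lemma 3 to the auditors alone. Auditors are never debited, so the left side equals $\mu X$. By Lemma 1(b), an audit contributes at most $8Z+Z^2/(6h)\le8Y+1$ to the final sum. The expected number of audits is at most $n\sqrt\mu/2$. Using (5) and (6), we get
$$
\mu X\le O\big(KL+\sqrt{\mu\lambda KT}\big)+8\,\mathbf E\sum_{\text{audits}}Y . \tag{10}
$$

An audit lasts at most $1+\beta_n\sqrt\mu$ rounds, because $w_x/r_x\le\sqrt\mu$ for an auditor. Also, $H_j$ stops changing once it reaches $L/\mu$. Hence, on every path,
$$
H_j\le L/\mu+2(1+\beta_n\sqrt\mu).
$$
Over the audits of active players, the sum of $Y$ equals $\sum_jH_j+\mu\sum|W|$. The expected total length of all audits is at most $\mu T/8$. Removed players have total weight at most $K/T$, so their audits contribute at most $K$ in expectation. Thus
$$
\mathbf E\sum_{\text{audits}}Y\lesssim\frac{KL}\mu+\sqrt{\mu\lambda KT}+\mu^2T .
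$$
Since $\lambda KL=\mu^3T$ and $\lambda,L\ge1$, each of these terms is at most $\mu^2T$, and so is $KL$. Now (10) gives $X\lesssim\mu T$, which proves (2). ∎

**Proof of Remark 2.** Without auditors, $q=0$, $\nu=n$ and $\mathbf E R_T(k)=U/2$. For $a\ge-2\delta_t$ and $c\in[7/8,9/8]$, we have $a+ca\ge\frac78a-3\delta_t$. The Condorcet argument therefore gives $U\lesssim M+C$, and so $\mathcal R_T(k)\lesssim M+C$. Also $2D\le U+2C\lesssim M+C$. Inserting this in the last display of the proof of Lemma 4 adds $O(C)$ to the bound on $M$. ∎

## C Regret Analysis of Algorithm 2

Fix $k$, take $\nu=n$, and define $X$ as in Appendix B. Let $V$ be the expected sum of $Z^2/|W|$ over the ordinary probes.

By skew-symmetry, $\mathbf E_b\widehat g_b(k)=2\sum_t(A_tp)_k$. Also $\langle p,\widehat g_b\rangle=0$. The quadratic terms of a probe in Lemma 3 sum to at most $Z^2/(3|W|)$. Hence
$$
2X\le O(M)+V/3 .
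$$

If each keep-probe held its pair throughout $W$, both played arms would have conditional law $p$ in every round. The expected regret would then be $X/2$. The weights would be unchanged, since keep-probes cause no update. Keep-probes and ordinary probes are drawn with the same probabilities. So Lemma 1(c) and Lemma 2 give
$$
\mathbf E R_T(k)\le\frac X2-\frac V8+O(\Lambda)\le O(M)+\frac V{12}-\frac V8\le O(M).
$$
The expected switching cost is $O(\Lambda)$. Lemma 4 now proves the first claim.

For the second claim, fix a round. Relative to holding the pair, keep-probes on $(i,j)$ move mass at most $p_ip_j/16$ between $i$ and $j$ in the average law of the two played arms. That law is therefore at least $\frac78p$ in every coordinate. If $k$ is a Condorcet winner with gaps, it follows that $\frac78D\le\mathbf ER_T(k)\lesssim M$. Lemma 4 gives (4). ∎

## D Lower Bounds and Classification

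### D.1 Proof of Theorem 3(a)

Let $\ell=\lfloor\sqrt{\lambda KT}\rfloor$, and take $N=\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint intervals of length $\ell$. Run the algorithm on the zero sequence. If $\mathbf ES_T\ge NK/12$, the switching cost is at least $\sqrt{\lambda KT}/24$, and we are done.

Otherwise, call $(k,I)$ *visited* if arm $k$ is played during interval $I$. At most $2(N+S_T)$ such pairs are visited. Since $K\geq 3$, this has expectation at most $\frac56NK$. So some $(k,I)$ is unvisited with probability at least $1/6$.

Set $A_t=\rho\Gamma_k$ on $I$ and $A_t=0$ elsewhere. Only duels that involve $k$ during $I$ are affected, so the probability that $(k,I)$ is unvisited does not change. On that event $R_T(k)=\rho\ell/2$, and $R_T(k)\ge0$ always. Hence $\mathcal R_T(k)\ge\rho\ell/12$. ∎

### D.2 Proof of Theorem 3(b)

**Construction.** For a small universal constant $c\le1/12$, set
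$$
\ell=\lfloor\log_2T\rfloor+1,\qquad \varsigma^2=\frac1{14400\,\ell},\qquad \epsilon=c\Big(\frac{\lambda K}{T\ell^2}\Big)^{1/3}.
$$
Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Following Dekel et al. (2014), put $v_0=1/2$ and $v_t=v_{t^-}+\xi_t$, where the $\xi_t\sim\mathcal N(0,\varsigma^2)$ are independent. Since $\operatorname{Var}v_t\le\ell\varsigma^2$, Chebyshev's inequality gives
$$
\Pr\big(|v_t-\tfrac12|>\tfrac1{12}\big)\le\tfrac1{100}. \tag{11}
$$

Call arms $1,\dots,K-2$ *rocks*, and call the other two $\mathrm{pa}$ (paper) and $\mathrm{sc}$ (scissors). Let $\operatorname{cl}$ denote clipping to $[1/3,2/3]$. In environment $\chi\in\{0,1,\dots,K-2\}$, the rocks tie with each other. For every rock $i$,
$$
a_t(\mathrm{sc},\mathrm{pa})=a_t(i,\mathrm{sc})=\rho\operatorname{cl}(v_t),\qquad 
a_t(\mathrm{pa},i)=\rho\operatorname{cl}\big(v_t+\epsilon\mathbb 1\{i\ne\chi\}\big).
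$$
These matrices have the required form.

Suppose, for a contradiction, that $\max_k\mathcal R_T(k)\le R^*:=\rho\epsilon T/600$ on all these sequences. The same bound then holds after averaging over $v$. Write $\mathbf E_\chi$ for expectation in environment $\chi$.

**Low regret identifies the good rock.** Let $\pi_t$ be the empirical distribution of the two arms played in round $t$. Put $N_j=\sum_t\pi_t(j)$ and $N_{\rm ro}=\sum_{i\text{ rock}}N_i$. For $\chi\ge1$, adding three rows of $A_t$ gives
$$
2\big(R_T(\chi)+R_T(\mathrm{pa})+R_T(\mathrm{sc})\big)=\rho\sum_t\big(\operatorname{cl}(v_t+\epsilon)-\operatorname{cl}(v_t)\big)\sum_{i\text{ rock},\,i\ne\chi}\pi_t(i).
$$
The clipped difference is nonnegative, and it equals $\epsilon$ outside the event in (11). Hence
$$
\mathbf E_\chi[N_{\rm ro}-N_\chi]\le\frac{6R^*}{\rho\epsilon}+\frac T{100}=0.02\,T . \tag{12}
$$

Clipping also gives
$$
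2R_T(\mathrm{sc})\ge\tfrac\rho3(N_{\rm pa}-2N_{\rm ro}),\qquad 2R_T(\chi)\ge\tfrac\rho3(N_{\rm sc}-2N_{\rm pa}).
$$
Since $N_{\rm ro}+N_{\rm pa}+N_{\rm sc}=T$, these inequalities yield $T\le7\,\mathbf E_\chi N_{\rm ro}+24R^*/\rho$. So $\mathbf E_\chi N_{\rm ro}\ge0.14\,T$.

By (12), $\mathbf E_\chi N_\chi\ge0.12\,T$, while $\mathbf E_{\chi'}N_\chi\le0.02\,T$ for every other rock $\chi'$. Thus the laws of play under any two distinct rocks are at total variation distance at least $1/10$.

**Few switches reveal little.** In environment $0$, the rows $1$, $\mathrm{pa}$ and $\mathrm{sc}$ sum to at least $-\rho\epsilon$ in every column. So one of these arms has expected regret at least $-\rho\epsilon T/6$. It follows that
$$
\lambda\mathbf E_0S_T\le R^*+\rho\epsilon T/6\le\epsilon T/5 .
$$

Add to the transcript the variable $z_t=v_t+\epsilon f_t$, where $f_t$ indicates that round $t$ compares paper with a rock other than $\chi$. Set $z_0=1/2$ and $f_0=0$, and let $\mathbb Q_\chi$ be the law of this transcript. Given the pair and $z_t$, the law of $y_t$ does not depend on $\chi$. Given the past and the current pair,
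$$
z_t\sim\mathcal N\big(z_{t^-}+\epsilon(f_t-f_{t^-}),\,\varsigma^2\big).
$$
The means under $0$ and $\chi$ differ only if exactly one of the rounds $t$ and $t^-$ plays $\{\mathrm{pa},\chi\}$, and they then differ by $\epsilon$. In that case the learner enters or leaves this pair at some time in $(t^-,t]$.

Each time belongs to at most $\ell$ of the intervals $(t^-,t]$, because their lengths are powers of two and those of equal length are disjoint. Over all $\chi$, there are at most $2S_T+1$ entries and exits. The chain rule gives
$$
\sum_{\chi=1}^{K-2}\mathrm{KL}(\mathbb Q_0\|\mathbb Q_\chi)\le\frac{\epsilon^2\ell}{2\varsigma^2}\big(2\mathbf E_0S_T+1\big)\lesssim\frac{\epsilon^3\ell^2T}\lambda+\epsilon^2\ell^2\le c^3K+c^2 ,
$$
where the last step uses $\lambda K\ell\le T$.

The second smallest term is at most the sum divided by $K-3\ge K/4$. For small $c$, two rocks therefore have divergence below $1/200$. By Pinsker's inequality, each of their laws is at distance less than $1/20$ from $\mathbb Q_0$. This contradicts the bound $1/10$ above. So some sequence has $\max_k\mathcal R_T(k)>R^*$, as claimed. ∎

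### D.3 Proofs of Corollaries 1 and 2

We first note that $\mathcal V_T(\mathcal P)=\mathcal V_T(\operatorname{conv}\mathcal P)$. Given a sequence in the convex hull, replace each $A_t$ independently by a random member of $\mathcal P$ with mean $A_t$. The pair played in round $t$ is independent of that round's draw. So the law of the observations and the expected regrets are unchanged.

The next lemma uses the decomposition of pairwise comparisons into gradient and cyclic parts (Jiang et al., 2011).

**Lemma 5.** *Let $\mathcal P$ be a class of skew-symmetric $d\times d$ matrices that is closed under relabeling and has an unbalanced member. Then, for some $\rho>0$, $\operatorname{conv}\mathcal P$ contains $0$ and every $\rho\Gamma_k$. If $\mathcal P$ also has a nonlinear member, then for some $\rho>0$ the hull contains every skew-symmetric matrix with entries in $[-\rho,\rho]$.*

*Proof.* The $d!$ relabelings of any $A\in\mathcal P$ sum to zero, so $-A/(d!-1)$ lies in the hull. Apply this to a basis of $\operatorname{span}\mathcal P$ chosen from $\mathcal P$. It shows that the hull contains a neighborhood of $0$ in the span. It remains to identify the span.

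Averaging $A$ over the relabelings that fix $k$ gives $\frac{(A\mathbf 1)_k}{d-1}\Gamma_k$. So an unbalanced member puts one $\Gamma_k$ in the span, and by relabeling all of them.

Let $E_{ij}=e_ie_j^\top-e_je_i^\top$ and $C_{ijk}=E_{ij}+E_{jk}+E_{ki}$. A nonlinear $A$ has a triple with $\theta:=a(i,j)+a(j,k)+a(k,i)\ne0$, since otherwise $u_i=a(i,1)$ would represent it. The signed sum of $A$ over the six permutations of this triple is $2\theta C_{ijk}$. So the span contains every $C_{ijk}$. Finally,
$$
d\,E_{ij}=\Gamma_i-\Gamma_j+\sum_{k\notin\{i,j\}}C_{ijk},
$$
so the span contains all skew-symmetric matrices. ∎

*Proof of Corollary 1.* Suppose all members are balanced. Drawing $J$ uniformly and always playing $(J,J)$ gives $\mathcal R_T(k)=0$ for every $k$. No algorithm does better, since $\sum_kR_T(k)=0$.

In the second case, a nonzero linear matrix is unbalanced. Lemma 5 and Theorem 3(a) give the lower bound, and Theorem 2 gives the upper bound.

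In the remaining case, $\mathcal P$ has an unbalanced member and a nonlinear member. Lemma 5 and Theorem 3(b) give the lower bound, and Proposition 1 gives the upper bound. ∎

*Proof of Corollary 2.* The class contains $0$ and every $\phi(1)\Gamma_k$. If $\phi$ is linear, Theorems 2 and 3(a) give the claim.

If $\phi$ is not linear, then by continuity it is not additive. So there are $z,z'\ge0$ with $z+z'\le1$ and $\phi(z)+\phi(z')\ne\phi(z+z')$. The utilities $0$, $z$ and $z+z'$ produce a nonlinear member. Apply Lemma 5 with $d=4$ to obtain $\rho>0$ depending only on $\phi$.

Cloning an arm amounts to repeating its utility, and it commutes with convex combinations. Hence, for every $K\ge4$, the matrices of Theorem 3(b) with this $\rho$ lie in $\operatorname{conv}\mathcal P_\phi$. That theorem gives the lower bound, and Proposition 1 gives the upper bound. ∎
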